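# The price of adjusting sample and prediction principal component scores with a single map

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimensions, sample principal component scores are stretched by factors $\rho_k>1$ and prediction scores are shrunk by the same factors. Jung (2022) removes these biases with two maps, one for training observations and one for new observations. We determine the cost of doing so with a single map. We use Jung's $m$-component model with unrestricted component directions, assume that the leading scores have a positive density, and let the dimension grow with the sample size fixed. No single linear map is consistent for both kinds of scores. A consistent $L$-Lipschitz map that depends on $K$ linear features must satisfy $K\ge\sum_k(L^2-1)/(L^2-\rho_k^2)$. For $L$-Lipschitz maps of arbitrary form, we bound from below the storage needed per variable. Both bounds are attained, with their constants, as the largest leverage of an observation tends to zero; the second construction uses random codebooks. In that limit, with one component, the excess of $L^2$ over $\rho_1^2$ falls exponentially with storage for two maps, and only in inverse proportion to storage for one.

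## 1. Introduction

A fitted principal component analysis is usually passed on as a function that takes an observation and returns its scores. When the dimension $d$ is much larger than the sample size $n$, this function treats the training data differently from new data. Jung (2022) showed that the $k$th sample score is too large by a factor $\rho_k$, that the $k$th prediction score is too small by the same factor, and that both share one rotation. He estimated $\rho_k$ consistently, and proposed dividing the sample scores and multiplying the prediction scores by the estimate.

To apply this adjustment, one must know whether the observation at hand was used in the fit. That information may be unavailable, as when a score map built from a reference panel is applied to a cohort that overlaps the panel. A table of the training observations would settle the matter for exact copies. A useful map, however, should also be compact and stable under perturbation of its input.

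We ask how far the adjustment can be improved in this direction. There are three answers.

1. The discrepancy $\rho_k^2$ between the two kinds of scores is not peculiar to principal components. When the population directions are uniformly distributed, every bounded linear method has it (Theorem 1).
2. A nonlinear map removes the discrepancy with one extra direction, taken from the components that are normally discarded. An explicit inequality governs the trade between the number of directions and the Lipschitz constant (Theorem 2).
3. For Lipschitz maps of any form, the least storage is given by a one-dimensional minimization for each component. It is strictly larger than the storage needed for two maps (Theorem 3).

The lower and upper bounds in the last two results agree as the largest leverage tends to zero. Section 2 states the results, Section 3 gives the idea of the constructions, and Section 4 evaluates the bounds in an example. Proofs are in the supplementary material.

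The shrinkage of prediction scores and its correction were studied by Lee, Zou and Wright (2010), Abrahamsen and Hansen (2011) and Dey and Lee (2019). Hellton and Thoresen (2017) described the sample scores for fixed $n$. The closest impossibility results are those of Gurdogan and Shkolnik (2026) and Bernstein et al. (2026), which show that the rotation cannot be estimated. Our loss ignores the rotation, so the obstruction here is a different one. The mechanism of Theorem 1 is related to tracing attacks, in which an accurate estimate is shown to correlate with its training points (Dwork et al., 2015).

The idea of trading the size of a model against its Lipschitz constant comes from the laws of robustness of Bubeck, Li and Nagaraj (2021) and Bubeck and Sellke (2021). Those results concern the fitting of noisy labels and give orders of magnitude. They do not apply here, because the true scores are a noiseless 1-Lipschitz function of the observation. To our knowledge, neither Theorem 2 nor Theorem 3 has a counterpart in the literature on scores. The proof of Theorem 3 borrows the localization idea of Eldan (2020), in the form given by El Alaoui and Montanari (2022).

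## 2. Asymptotic limits of single score maps

### 2.1. Model and assumptions

Let $X_1,\dots,X_n$ be training observations and $X_*$ a new observation, all independent, with
$$X_j=\sum_{i=1}^d\lambda_i^{1/2}u_iz_{ij},\qquad j=1,\dots,n,*.$$
The matrix $U=[u_1,\dots,u_d]$ is orthogonal and unknown. We fix $n>m\ge1$ and let $d\to\infty$. The first four conditions are those of Jung (2022).

- (A1) $\lambda_i=\sigma_i^2d$ for $i\le m$, where $\sigma_1\ge\dots\ge\sigma_m>0$.
- (A2) $d^{-1}\sum_{i>m}\lambda_i\to\tau^2\in(0,\infty)$.
- (A3) The $\lambda_i$, $i>m$, are uniformly bounded.
- (A4) The $z_{ij}$ are independent, with mean 0, variance 1 and uniformly bounded fourth moments.
- (A5) The vectors $(z_{1j},\dots,z_{mj})$ have a common, everywhere positive density that does not depend on $d$.

Put $x_j=d^{-1/2}X_j$ and $X=[x_1,\dots,x_n]$. Let $W=(\sigma_iz_{ij})$ be the $m\times n$ matrix of scaled true scores, and let $W_*$ be the corresponding vector for $X_*$. Write $WW^T=R\,\mathrm{diag}(\ell_1,\dots,\ell_m)R^T$ with $R$ orthogonal, and set
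$$Y=[y_1,\dots,y_n]=R^TW,\qquad y_*=R^TW_*,$$
$$\beta_k=\tau^2/\ell_k,\qquad \rho_k^2=1+\beta_k,\qquad S=\mathrm{diag}(\rho_1,\dots,\rho_m).$$

The rows of $Y$ are $\ell_k^{1/2}v_k^T$ for orthonormal vectors $v_k\in\mathbb R^n$. Let $H=\sum_kv_kv_k^T$. The *leverage* of observation $j$ is $h_j=H_{jj}$, and $h=\max_jh_j$. Note that $\sum_jh_j=m$.

All statements are conditional on $W$, at a value with $\ell_1>\dots>\ell_m>0$ and $0<h_j<1$ for every $j$. By (A5), almost every value qualifies. Then $1<\rho_1<\dots<\rho_m$.

Regressing the data on the true scores gives
$$X=\bar XY+E,\qquad \bar X=[\bar x_1,\dots,\bar x_m]=XY^T(YY^T)^{-1},\qquad EY^T=0. \tag{2.1}$$
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Limits of random quantities are in probability unless stated otherwise.

### 2.2. Score maps

A *procedure* uses $X$, and possibly independent random numbers, to produce two maps $f,f_*:\mathbb R^d\to\mathbb R^m$. Its loss is
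$$\min_{O\text{ orthogonal}}\Big\{\max_{j\le n}|f(x_j)-Oy_j|+\mathbb E_*\min\big(1,|f_*(x_*)-Oy_*|\big)\Big\},$$
where $\mathbb E_*$ averages over the new observation. The procedure is *consistent* if the loss tends to zero for every sequence of matrices $U$. It is *single* if $f=f_*$.

We use three measures of cost.

- A procedure is *$L$-Lipschitz* if both maps are.
- It *uses $K$ directions* if both maps depend on $x$ only through $Q^Tx$, for a data-dependent $d\times K$ matrix $Q$ with orthonormal columns.
- It has *storage* $\kappa$ if $(f,f_*)$ is selected from a family of at most $e^{d\kappa}$ pairs. The family may be random, but is independent of the data and of $U$. Thus $\kappa$ is measured in nats per variable.

The constants $L,K,\kappa$ do not depend on $d$. The last definition places no restriction on the form of the maps. It covers, for example, any network described by $d\kappa/\log2$ bits.

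Let $\hat\lambda_k$ and $\hat u_k$ be the sample component variances and directions, and put $\hat U=[\hat u_1,\dots,\hat u_m]$. Jung's estimator of $S$ is $\tilde S=\mathrm{diag}(\tilde\rho_k)$, where
$$\tilde\rho_k^2=\hat\lambda_k\Big/\Big(\hat\lambda_k-\frac1{n-m}\sum_{i=m+1}^n\hat\lambda_i\Big).$$
His adjustment is the pair $f(x)=\tilde S^{-1}\hat U^Tx$, $f_*(x)=\tilde S\hat U^Tx$. It is consistent and uses $m$ directions, and its Lipschitz constant tends to $\rho_m$.

### 2.3. Main results

The lower bounds below hold even for procedures that know everything about the model except $U$, and that know $W$. The procedures in the upper bounds use only the data, $m$ and the cost constraints.

**Theorem 1.** *Assume (A1)–(A5).*

*(i) Let $U$ be uniformly distributed on the orthogonal group, and let $P$ be any data-dependent $d\times m$ matrix with $\|P\|=O_p(1)$. Let $A=P^T\bar X$ be the matrix of regression coefficients of the sample scores $P^TX$ on $Y$. Then*
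$$P^Tx_*=AS^{-2}y_*+o_p(1).$$

*(ii) No single procedure with a linear map is consistent, whatever the norm of the map.*

For $P=\hat U$ we have $A\to S$ up to signs, and (i) gives the shrinkage $S^{-1}$ found by Jung. Thresholding or regularizing the loadings changes $A$ but leaves the factor $S^{-2}$ in place.

For $L>\rho_m$, define
$$\omega(L)=\sum_{k=1}^m\frac{\rho_k^2-1}{L^2-\rho_k^2}.$$

**Theorem 2.** *Assume (A1)–(A5).*

*(i) If a single $L$-Lipschitz procedure using $K$ directions is consistent, then $L>\rho_m$ and*
$$K\ \ge\ m+\omega(L)=\sum_{k=1}^m\frac{L^2-1}{L^2-\rho_k^2}. \tag{2.2}$$

*(ii) Such a procedure exists if $L>\rho_m$, $K>m$ and*
$$\big(\sqrt{\omega(L)}+\sqrt{mh}\big)^2\Big(\frac1{K-m}+h\Big)<1. \tag{2.3}$$

*(iii) Whatever the value of $h$, such a procedure exists with $K=m+1$ when $L$ is large enough.*

Thus exactly $m+1$ directions are needed if any finite Lipschitz constant is acceptable. As $h\to0$, condition (2.3) becomes (2.2) with strict inequality. For $m=1$, the infimum of the attainable Lipschitz constants is then given by
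$$L^2=\rho_1^2+\frac{\rho_1^2-1}{K-1}.$$

We now drop all structure on the map. For $L>\rho_m$, define
$$\kappa_1(L)=\frac12\sum_{k=1}^m\ \min_{\rho_k^2<p<L^2}\Big\{-\log\Big(1-\frac{\rho_k^2}{p}\Big)+\frac{\rho_k^2-1}{L^2-p}\Big\}, \tag{2.4}$$
$$\kappa_2(L)=-\frac12\sum_{k=1}^m\log\Big(1-\frac{\rho_k^2}{L^2}\Big).$$

**Theorem 3.** *Assume (A1)–(A5) and let $L>\rho_m$. There is a constant $C$, depending only on $(m,L,\rho_1,\dots,\rho_m)$ and locally bounded on $1<\rho_1\le\dots\le\rho_m<L$, such that the following hold when $h\le1/C$.*

*(i) A consistent single $L$-Lipschitz procedure with storage $\kappa$ exists if $\kappa>\kappa_1(L)+Ch$. None exists if $\kappa<\kappa_1(L)-Ch^{1/4}$.*

*(ii) If two maps are allowed, a consistent $L$-Lipschitz procedure with storage $\kappa$ exists if $\kappa>\kappa_2(L)$. None exists if $\kappa<\kappa_2(L)-Ch^{1/4}$.*

*Remark 1.* Suppose that $n\to\infty$ after $d\to\infty$, with the density in (A5) and the products $n\sigma_k^2$ held fixed. Then $h\to0$ and $\rho_k^2\to1+\tau^2/(n\sigma_k^2)$. The bias persists, and the bounds in Theorems 2 and 3 become exact.

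*Remark 2.* The first term in (2.4) pays for storing the $k$th direction. The second pays for recognizing the training observations. As $L\to\infty$,
$$\kappa_1(L)\sim\frac1{2L^2}\sum_k\Big(\rho_k+\sqrt{\rho_k^2-1}\Big)^2,\qquad \kappa_2(L)\sim\frac1{2L^2}\sum_k\rho_k^2,$$
so the limiting ratio lies between 1 and 4. As $L\downarrow\rho_m$ the ratio is unbounded. For $m=1$ and $\kappa\to\infty$, solving $\kappa_2(L)=\kappa$ and $\kappa_1(L)=\kappa$ gives
$$L^2-\rho_1^2\sim\rho_1^2e^{-2\kappa}\quad\text{(two maps)},\qquad L^2-\rho_1^2\sim\frac{\rho_1^2-1}{2\kappa}\quad\text{(one map)}.$$

The proofs start from a description of how a new observation looks from the training data. Let $\Pi$ be the projection onto the column space of $X$.

**Lemma 1.** *(i) For every sequence $U$,*
$$\bar X^T\bar X\to S^2,\quad \bar X^TE\to0,\quad E^TE\to\tau^2(I-H),\quad \Pi x_*=\bar XS^{-2}y_*+o_p(1).$$
*Also $\tilde S\to S$ and, after changes of sign, $\hat U=\bar XS^{-1}+o_p(1)$.*

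*(ii) Let $U$ be uniformly distributed. On an extended probability space there is $\varepsilon\sim N(0,I_d/d)$, independent of $X$, $y_*$ and the random numbers of the procedure, such that*
$$x_*=\bar XS^{-2}y_*+\tau(y_*)\,\varepsilon+o_p(1),\qquad \tau(y)^2=\tau^2+y^T(I-S^{-2})y.$$

## 3. Bias adjustment by a single map

Jung (2022) observed that the discarded components have very large sample scores and small prediction scores. In our scaling, a training observation has a projection of order one on $\hat u_{m+1},\dots,\hat u_n$, while that of a new observation vanishes. A map can therefore use these directions to tell the two kinds of observation apart. The next lemma says how much separation is enough.

**Lemma 2.** *Let $P$ be a $d\times m$ matrix with $\|P\|<L$, and let $D$ be an $m\times m$ matrix with $\|D\|\le1$. Let $\mathcal N$ be a subspace orthogonal to the columns of $P$, with projection $\Pi_{\mathcal N}$. Put $b_j=(I-D)P^Tx_j$, and suppose that*
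$$b_j^T(L^2I-P^TP)^{-1}b_j\le|\Pi_{\mathcal N}x_j|^2,\qquad j=1,\dots,n. \tag{3.1}$$
*Then there is an $L$-Lipschitz map $f$, depending only on the projection onto $\mathrm{col}(P)\oplus\mathcal N$, such that*
$$f(x_j)=DP^Tx_j\ \text{ for all } j,\qquad |f(x)-P^Tx|\le L|\Pi_{\mathcal N}x|\ \text{ for all } x.$$

*Proof.* Let $a_j$ be the projection of $x_j$ on $\mathrm{col}(P)$. Prescribe $f(a)=P^Ta$ for $a\in\mathrm{col}(P)$, and $f(a_j+\Pi_{\mathcal N}x_j)=DP^Tx_j$. The Lipschitz condition holds within each of these two sets.

The block matrix $B=[\,P^T,\ (L^2I-P^TP)^{1/2}\,]$ satisfies $BB^T=L^2I$. Hence
$$|P^Ta-DP^Tx_j|^2=|P^T(a-a_j)+b_j|^2\le L^2\big\{|a-a_j|^2+b_j^T(L^2I-P^TP)^{-1}b_j\big\}.$$
By (3.1), the condition also holds between the sets.

By the theorem of Kirszbraun (1934), a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extend $f$ to $\mathrm{col}(P)\oplus\mathcal N$ and compose with the projection. ∎

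For Theorem 2 we take $P=\hat U\tilde S$ and $D=\tilde S^{-2}$, and choose $\mathcal N$ among the discarded components. The resulting map reproduces Jung's adjusted sample scores exactly, and his adjusted prediction scores in the limit. For Theorem 3 we store coarse versions of the $\hat u_k$, together with a very coarse version of each training residual.

To see the idea, let $m=1$ and ignore vanishing errors. Suppose that a unit vector $\nu$ in the span of the discarded components has $|\nu^Tx_j|=\beta_1^{1/2}|y_j|$ for all $j$. Then soft thresholding does the job:
$$f(x)=\operatorname{sign}(\hat u_1^Tx)\big(\rho_1|\hat u_1^Tx|-\beta_1^{1/2}|\nu^Tx|\big)_+ .$$
The threshold is zero for a new observation and equals the excess $\beta_1|y_j|$ for a training observation. The squared Lipschitz constant is $2\rho_1^2-1$, which is the bound (2.2) for $K=2$.

## 4. Numerical illustration

The toy example of Jung (2022) has $m=2$ and $(\rho_1,\rho_2)=(1.385,1.557)$. We evaluate the limiting formulas at these values; no simulation is involved.

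Two maps achieve the Lipschitz constant $1.557$ with two directions. By Theorem 2(i), a single map needs $L>2.14$ with three directions, $L>1.85$ with four, and $L>1.60$ with twelve. The storage thresholds for $h\to0$, in nats per variable, are as follows.

| $L$ | Two maps, $\kappa_2(L)$ | One map, $\kappa_1(L)$ |
|---|---|---|
| 1.6 | 2.16 | 10.63 |
| 2 | 0.79 | 2.50 |
| 4 | 0.15 | 0.44 |

## 5. Discussion

Knowing whether an observation belongs to the training sample takes one bit. When leverages are small and the Lipschitz constant is fixed, doing without that bit costs an amount of storage proportional to the dimension. The discarded components, although useless as scores, supply what a single map needs.

Our lower bounds are worst-case statements over $U$. They do not rule out cheaper maps when the directions are sparse, or are correlated with a known target as in Seong, Hong and Jung (2026). We have not determined the exact thresholds when leverages are large, and we do not claim that the error $h^{1/4}$ is optimal. The regime in which $d$ and $n$ are proportional is also left open.

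## Supplementary Materials

### S1. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The noise part of an inner product $x_j^Tx_{j'}$ is $d^{-1}\sum_{i>m}\lambda_iz_{ij}z_{ij'}$. It has variance $O(1/d)$ by (A3) and (A4). Hence
$$X^TX\to G:=Y^TY+\tau^2I,\qquad X^Tx_*=Y^Ty_*+o_p(1),\qquad |x_*|^2=|y_*|^2+\tau^2+o_p(1).$$
The matrix $G$ has the simple eigenvalues $\ell_k+\tau^2$, with eigenvectors $v_k$. Its other eigenvalues equal $\tau^2$. This gives the claims about $\bar X$, $E=X(I-H)$, $\tilde S$ and $\hat U$. The claim about $\Pi x_*=X(X^TX)^{-1}X^Tx_*$ follows from $G^{-1}Y^T=Y^T(YY^T)^{-1}S^{-2}$.

For (ii), part (i) gives $|(I-\Pi)x_*|=\tau(y_*)+o_p(1)$. Given all the $z_{ij}$, the law of $(X,x_*)$ is invariant under orthogonal transformations of $\mathbb R^d$. So, given also $X$, the direction $\xi$ of $(I-\Pi)x_*$ is uniform on the unit sphere of $\mathrm{col}(X)^\perp$. (If this vector is zero, draw $\xi$ uniformly.)

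Take $\chi$ and $\varepsilon'$ conditionally independent of everything else, with $d\chi^2\sim\chi^2_{d-\operatorname{rank}X}$ and $\varepsilon'\sim N(0,I_d/d)$. Then $\varepsilon=\chi\xi+\Pi\varepsilon'$ has the required conditional law, and $|\varepsilon-\xi|\to0$. ∎

**A reduction used in all lower bounds.** A consistent procedure is consistent uniformly in $U$, so we may take $U$ uniformly distributed.

Fix a $d^{-1}$-net of the $m\times m$ orthogonal matrices, of size polynomial in $d$. Choose $\hat O$ in the net to minimize $\max_j|f(x_j)-\hat Oy_j|$. Since $Y$ has rank $m$, $\hat O$ differs by $o_p(1)$ from the minimizer in the loss. Replace $(f,f_*)$ by $(\hat O^Tf,\hat O^Tf_*)$. This preserves linearity, $L$ and $K$, and multiplies the size of the family by a polynomial in $d$. We may therefore assume
$$f(x_j)\to y_j\quad(j\le n),\qquad f_*(x_*)-y_*\to0. \tag{S1}$$

If the procedure is $L$-Lipschitz, then moreover
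$$f_*\big(\bar XS^{-2}y+\tau(y)\varepsilon\big)\to y\qquad\text{for every fixed } y\in\mathbb R^m. \tag{S2}$$
To see this, let $\phi_d(y)$ be the expectation of the distance between the two sides, truncated at 1. By Lemma 1(ii) and (S1), the integral of $\phi_d$ against the positive density of $y_*$ tends to zero. The functions $\phi_d$ have a common Lipschitz constant, because $\mathbb E\|\bar X\|$ is bounded. Hence $\phi_d\to0$ pointwise.

*Proof of Theorem 1.* Part (i) follows from Lemma 1(ii), since $P^T\varepsilon\to0$.

For (ii), suppose that $f(x)=P^Tx$ satisfies (S1). Then $P^TX\to Y$. So $\Pi P=X(X^TX)^{-1}X^TP$ is bounded in probability, and $(\Pi P)^T\bar X\to I$. By (i), $P^T\Pi x_*=S^{-2}y_*+o_p(1)$.

On the other hand, replacing $x_*$ by $(2\Pi-I)x_*$ does not change the joint law of $(X,P,y_*,x_*)$. Both $P^Tx_*$ and $P^T(2\Pi-I)x_*$ therefore equal $y_*+o_p(1)$, and so does their average $P^T\Pi x_*$. This contradicts $\rho_k>1$. ∎

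### S2. Proof of Theorem 2

*Proof of (i).* Write $f(x)=g(Q^Tx)$, where $g$ is $L$-Lipschitz on $\mathbb R^K$. Since $Q^T\varepsilon\to0$, (S2) gives $g(Q^T\bar XS^{-2}y)\to y$ for each $y$.

Choose a sequence of dimensions and outcomes along which this holds for all rational $y$, together with $f(x_j)\to y_j$ and the limits of $\bar X^T\bar X$ and $E^TE$. By compactness and the Arzelà–Ascoli theorem, we may pass to a subsequence on which $Q^T\bar XS^{-2}\to J$, $Q^TE\to T$, and $g$ converges locally uniformly. The limit, still written $g$, is $L$-Lipschitz. We have
$$g(Jy)=y\ \text{ for all } y,\qquad g(JS^2y_j+T_j)=y_j,$$
$$J^TJ\preceq S^{-2},\qquad \|T\|\le\tau,\qquad TY^T=0.$$

In particular $J$ has rank $m$. Decompose $T=JB+N$, where the columns of $N$ are orthogonal to those of $J$. Then $BY^T=0$. Also $N$ has rank at most $K-m$ and $\|N\|\le\tau$, so $|N|^2\le(K-m)\tau^2$.

Let $\Delta=\mathrm{diag}(c_1,\dots,c_m)$ be arbitrary. Compare the values of $g$ at $J(S^2y_j+B_j)+N_j$ and at $J(S^2y_j+B_j+\Delta y_j)$:
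$$|(S^2-I+\Delta)y_j+B_j|^2\le L^2\big(|S^{-1}\Delta y_j|^2+|N_j|^2\big).$$
Sum over $j$. The cross term on the left vanishes because $BY^T=0$. Dropping $|B|^2$ gives
$$\sum_k\ell_k\Big\{\frac{(\beta_k+c_k)^2}{L^2}-\frac{c_k^2}{\rho_k^2}\Big\}\le(K-m)\tau^2 .$$
The supremum of the expression in braces over $c_k$ is infinite if $L\le\rho_k$, and equals $\beta_k^2/(L^2-\rho_k^2)$ otherwise. Since $\ell_k\beta_k=\tau^2$, we obtain (2.2). ∎

*Proof of (ii) and (iii).* Let $q=K-m$, $P=\hat U\tilde S$ and $D=\tilde S^{-2}$. Put $\hat E=(I-\hat U\hat U^T)X$, which equals $E+o_p(1)$. The signs in Lemma 1(i) are absorbed by $O$ in the loss.

The procedure looks for a subspace $\mathcal N\subset\mathrm{col}(\hat E)$, of dimension at most $q$, for which Lemma 2 applies. It returns the map of that lemma if there is one, and the zero map otherwise.

By Lemma 1(i), $P^Tx_j\to S^2y_j$ and $P^Tx_*-y_*\to0$, and the projection of $x_*$ on $\mathrm{col}(\hat E)$ tends to zero. So the procedure is consistent provided that a suitable $\mathcal N$ exists with probability tending to one.

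The left side of (3.1) tends to $\tau^2\omega_j$, where
$$\omega_j=\sum_k\frac{\beta_kv_{kj}^2}{L^2-\rho_k^2},\qquad \sum_j\omega_j=\omega:=\omega(L),\qquad 0<\omega_j\le\omega h_j .$$
If $Yt=0$, then $|\hat Et|\to\tau|t|$ and $x_j^T\hat Et\to\tau^2t_j$. It therefore suffices to find at most $q$ vectors $t\in\ker Y$, each of norm less than 1, such that for every $j$ one of them has $t_j^2\ge\omega_j$. The vectors $\hat Et$ then span a suitable $\mathcal N$.

For (iii), the condition $h_j<1$ says that no coordinate vanishes identically on $\ker Y$. So some $t\in\ker Y$ of norm $1/2$ has no zero coordinate. This vector works for large $L$, because $\omega_j\to0$ as $L\to\infty$.

For (ii), give index $j$ the weight $w_j=(\sqrt{\omega_j}+\sqrt{hh_j})^2$, and put $w=(\sqrt\omega+\sqrt{mh})^2$. Then $\sum_jw_j\le w$ and $\max_jw_j\le hw$. Assign the indices one at a time to the currently lightest of $q$ groups. Each group has weight at most $w(1/q+h)$, which is less than 1 by (2.3).

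For each nonempty group, let $t'$ have entries $\pm\sqrt{w_j}$ on the group and zero elsewhere. With independent random signs, $\mathbb E|Ht'|^2=\sum_jt_j'^2h_j\le h$. Fix signs with $|Ht'|^2\le h$, and put $t=(I-H)t'$. Then $Yt=0$ and $|t|<1$. For $j$ in the group,
$$|t_j|\ge\sqrt{w_j}-\sqrt{h_j}\,|Ht'|\ge\sqrt{\omega_j}.\qquad∎$$

### S3. Proof of Theorem 3: lower bounds

Write $\mathcal I$ for mutual information, $\mathrm{KL}$ for relative entropy and $\mathsf W_2$ for the quadratic Wasserstein distance. Put $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$. We use four standard facts.

- **(T)** If $\gamma$ is a normal law with covariance $I/d$ on a Euclidean space, then $\mathsf W_2^2(\nu,\gamma)\le(2/d)\,\mathrm{KL}(\nu\|\gamma)$ for every law $\nu$ (Talagrand, 1996).
- **(G)** Let $V=\xi+\varepsilon$, where $\xi$ is square integrable and $\varepsilon\sim N(0,I/d)$ is independent of $\xi$. Then $\mathcal I(\xi;V)\ge(d/2)\,\mathbb E|\xi-\mathbb E(\xi\mid V)|^2$. This follows from the identity of Guo, Shamai and Verdú (2005), since the least mean squared error decreases with the signal-to-noise ratio.
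- **(R)** If $\xi_k\sim N(0,\rho_k^2I_d/d)$ are independent and $\mathbb E|\mathbb E(\xi_k\mid M)|^2=a_k\rho_k^2$, then $\mathcal I(\xi_1,\dots,\xi_m;M)\ge-(d/2)\sum_k\log(1-a_k)$. This is the Gaussian rate-distortion bound (Cover and Thomas, 2006, Chapter 10).
- **(P)** If $f:\mathbb R^d\to\mathbb R^m$ is $L$-Lipschitz, then $\|f(a+\varepsilon)-\mathbb Ef(a+\varepsilon)\|_2^2\le mL^2/d$ for each fixed $a$. This is the Gaussian Poincaré inequality.

Below, $C$ denotes constants of the kind described in the theorem, and $o(1)$ refers to $d\to\infty$.

**Step 1: reduction to normal data.** Rescale the observations, the scores and the values of the maps by a common factor so that $\tau=1$. This does not change $L$, $\rho_k$ or $h$. Now $\ell_k=1/\beta_k$ and $h_j/C\le|y_j|^2\le Ch_j$.

The function minimized in (2.4) is strictly convex in $p$ and diverges at both ends. Its minimizer $p_k$ satisfies
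$$\rho_k^2(L^2-p_k)^2=\beta_kp_k(p_k-\rho_k^2). \tag{S3}$$
Set $\gamma_k=\beta_kp_k/(L^2-p_k)$ and $\Gamma=\mathrm{diag}(\gamma_k/\rho_k^2)$. Choose $s$ with $h\le s\le Ch$ such that $|(I+\Gamma)y_j|^2\le s$ for all $j$.

By invariance, $X=\Theta(X^TX)^{1/2}$, where $\Theta$ is a uniformly distributed $d\times n$ orthonormal frame. Replace $X^TX$ in this expression by an independent Wishart matrix with $d$ degrees of freedom and mean $G$. The result has independent $N(0,G/d)$ rows and differs from $X$ by $o_p(1)$.

From now on $X$ denotes this normal matrix, while the maps remain those computed from the original data. By the Lipschitz property, $f(x_j)\to y_j$ and (S2) still hold. In the decomposition (2.1), the $\bar x_k\sim N(0,\rho_k^2I_d/d)$ and $E$ are now independent. The matrix $E$ is normal with covariance $I/d$ on the subspace $\{E:EY^T=0\}$.

Compose the maps with the projection onto a fixed ball that contains every $y_j$ and every $S^2y$ with $|y|^2\le s$. The maps remain $L$-Lipschitz, and convergence to these targets now holds in mean square.

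Let $M$ consist of the family and the selected member, including $\hat O$. The family is independent of $X$, so
$$\mathcal I(X;M)\le d\kappa+O(\log d).$$

**Step 2: localization.** We reveal a little more information, after which $\bar X$ can be replaced by its conditional mean inside a Lipschitz map.

Let $N=\lceil h^{-1/2}\rceil$. For $i\le N$, let $Z_i$ equal $\bar X$ plus an independent matrix with independent $N(0,1/(sd))$ entries. The matrices $\mu_i=\mathbb E(\bar X\mid M,Z_1,\dots,Z_i)$ form a martingale. Hence some nonrandom $i\in\{0,\dots,N-1\}$ satisfies
$$\mathbb E|\mu_{i+1}-\mu_i|^2\le \operatorname{tr}(S^2)/N\le C\sqrt h .$$

Put $M'=(M,Z_1,\dots,Z_i)$ and $\mu=\mu_i$. Define $a_k$ by letting $a_k\rho_k^2$ be the mean squared norm of the $k$th column of $\mu$.

Each $Z_l$ adds at most $(sd/2)\operatorname{tr}(S^2)$ to the mutual information, and $Ns\le C\sqrt h$. The chain rule and (R) give
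$$2\kappa+C\sqrt h+o(1)\ \ge\ \frac2d\,\mathcal I(X;M')\ \ge\ -\sum_k\log(1-a_k)+\frac2d\,\mathcal I(E;M'\mid\bar X). \tag{S4}$$

Fix $y$ with $|y|^2\le s$. Let $V=\bar Xy+\varepsilon$, with $\varepsilon\sim N(0,I_d/d)$ independent of everything so far. The chain rule for relative entropy gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V\mid M')\,\big\|\,N(\mu y,I/d)\big)=\frac d2\,\mathbb E|(\bar X-\mu)y|^2-\mathcal I(\bar Xy;V\mid M').$$

The noise in $Z_{i+1}y$ has variance at most $1/d$ in each coordinate. So $V$ can be simulated from $Z_{i+1}$ by adding independent noise. By (G), applied conditionally on $M'$, the last mutual information is at least $(d/2)\,\mathbb E|(\bar X-\mu_{i+1})y|^2$. The right side is therefore at most $(d/2)\,\mathbb E|(\mu_{i+1}-\mu_i)y|^2$. By (T),
$$\mathbb E\,\mathsf W_2^2\big(\mathrm{law}(V\mid M'),\,N(\mu y,I/d)\big)\le C\sqrt h\,|y|^2 .$$

Let $F(a)=\mathbb E_\varepsilon f_*(a+\varepsilon)$. This function is $L$-Lipschitz and is determined by $M$. The last bound and (P) show that, for every vector $b$ determined by $M'$ and every $|y|^2\le s$,
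$$\|f_*(b+\bar Xy+\varepsilon)-F(b+\mu y)\|_2\le Ch^{1/4}|y|+o(1). \tag{S5}$$

Take $b=0$ and apply (S2) at the point $S^2y$. Since $|\tau(S^2y)-1|\le C|y|^2\le C\sqrt h\,|y|$, we get
$$\|F(\mu y)-S^2y\|_2\le Ch^{1/4}|y|+o(1),\qquad |y|^2\le s. \tag{S6}$$

**Step 3: two maps.** Apply (S6) at $y=0$ and at $\sqrt h$ times the $k$th coordinate vector. The Lipschitz property of $F$ gives
$$\rho_k^2-Ch^{1/4}-o(1)\le L\rho_k\sqrt{a_k}.$$
Thus $a_k\ge\rho_k^2/L^2-Ch^{1/4}-o(1)$. Substituting in (S4) gives $\kappa\ge\kappa_2(L)-Ch^{1/4}$.

**Step 4: one map.** Now $f=f_*$. We compare each training observation with a point on which $f$ must behave as it does on new data.

Apply (T) to the conditional law of $E$ given $(M',\bar X)$. This yields a matrix $E^\circ$, distributed as $E$ and independent of $(M',\bar X)$, with
$$\mathbb E|E-E^\circ|^2\le\frac2d\,\mathcal I(E;M'\mid\bar X).$$
Here we used the independence of $E$ and $\bar X$. Define
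$$x_j^\circ=\bar Xy_j+\mu\Gamma y_j+E_j^\circ .$$
Since $(E-E^\circ)Y^T=0$, the two parts of the displacement are orthogonal after summing over $j$. Hence
$$\sum_j\mathbb E|x_j^\circ-x_j|^2\le\sum_k\frac{a_k\gamma_k^2}{\beta_k\rho_k^2}+\frac2d\,\mathcal I(E;M'\mid\bar X). \tag{S7}$$

The column $E_j^\circ$ has the form $\sqrt{1-h_j}\,\varepsilon$, with $\varepsilon\sim N(0,I_d/d)$ independent of $(M',\bar X)$. Moreover $\|E_j^\circ-\varepsilon\|_2\le h_j\le C\sqrt h\,|y_j|$. Apply (S5) with $y=y_j$ and $b=\mu\Gamma y_j$, and then (S6) at $(I+\Gamma)y_j$. We obtain
$$\|f(x_j^\circ)-S^2(I+\Gamma)y_j\|_2\le Ch^{1/4}|y_j|+o(1).$$

We also have $\|f(x_j)-y_j\|_2\to0$, $S^2(I+\Gamma)-I=\mathrm{diag}(\beta_k+\gamma_k)$ and $\sum_j|y_j|^2\le C$. Therefore
$$\sum_k\frac{(\beta_k+\gamma_k)^2}{\beta_k}-Ch^{1/4}-o(1)\le\sum_j\mathbb E|f(x_j^\circ)-f(x_j)|^2\le L^2\sum_j\mathbb E|x_j^\circ-x_j|^2 .$$

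Combining this with (S7) and (S4) gives $2\kappa+Ch^{1/4}+o(1)\ge\sum_k\psi_k(a_k)$, where
$$\psi_k(a)=-\log(1-a)+\frac1{\beta_k}\Big\{\frac{(\beta_k+\gamma_k)^2}{L^2}-\frac{a\gamma_k^2}{\rho_k^2}\Big\}.$$
The function $\psi_k$ is convex on $[0,1)$, and by (S3) its derivative vanishes at $a=\rho_k^2/p_k$. Its minimum is thus
$$\psi_k(\rho_k^2/p_k)=-\log\Big(1-\frac{\rho_k^2}{p_k}\Big)+\frac{\beta_k}{L^2-p_k}.$$
Hence $\kappa\ge\kappa_1(L)-Ch^{1/4}$. ∎

### S4. Proof of Theorem 3: upper bounds

We use random spherical codes (Shannon, 1959). A codebook is a sequence of independent uniform unit vectors in $\mathbb R^d$. To *encode* a unit vector $v$ at level $a\in(0,1)$, select the vector closest to $v$ among the first $\lceil(1-a)^{-d/2}\rceil$ members.

For $0<t<1$, the cap $\{\zeta:\zeta^Tv\ge t\}$ has measure $(1-t^2)^{d/2+o(d)}$. So the selected codeword equals
$$\sqrt a\,v+\sqrt{1-a}\,\zeta+o_p(1), \tag{S8}$$
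where $\zeta$ is uniform on the unit sphere of $v^\perp$, given the observations and any other independent codebooks. In particular, $\zeta$ is asymptotically orthogonal to any fixed number of bounded vectors determined by those. By monotonicity in $a$, (S8) remains true when the level is a consistent estimate of $a$.

The tuning constants below are continuous functions of $S$ and of the $v_{kj}^2$. The procedure replaces these by $\tilde S$ and the squared entries of the right singular vectors of $X$. This does not affect any limit.

**One map.** Let $p_k$ be the minimizers in (2.4), and now put
$$\omega_j=\sum_k\frac{\beta_kv_{kj}^2}{L^2-p_k},\qquad \alpha_j=\frac{(1+h)\,\omega_j}{1-h_j}.$$
For small $h$ we have $0<\alpha_j\le Ch\le1/2$. Use $m+n$ independent codebooks as follows.

- Encode $\hat u_k$ at level $\rho_k^2/p_k$. Let the $k$th column of $P$ be $\sqrt{p_k}$ times the codeword.
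- Encode the direction of the $j$th column of $\hat E=(I-\hat U\hat U^T)X$ at level $\alpha_j$. Call the codeword $t_j$.

By (S8) and Lemma 1(i),
$$P^TP\to\mathrm{diag}(p_k),\qquad P^Tx_j\to S^2y_j,\qquad P^Tx_*-y_*\to0,$$
$$P^Tt_j\to0,\qquad t_j^Tx_*\to0,\qquad (t_j^Tx_j)^2\to(1+h)\tau^2\omega_j .$$
The limiting Gram matrix of the $t_j$ dominates $\mathrm{diag}(1-\alpha_j)$, so it is nonsingular.

Let $\mathcal N$ be spanned by the projections of the $t_j$ on $\mathrm{col}(P)^\perp$. Then $\Pi_{\mathcal N}x_*\to0$ and $|\Pi_{\mathcal N}x_j|^2\ge(1+h)\tau^2\omega_j-o_p(1)$. With $D=\tilde S^{-2}$, the left side of (3.1) tends to $\tau^2\omega_j$. Lemma 2 therefore applies with probability tending to one, and yields a consistent single map $f$.

It remains to place $f$ in a small family. We have
$$-\frac12\sum_k\log\Big(1-\frac{\rho_k^2}{p_k}\Big)-\frac12\sum_j\log(1-\alpha_j)\le\kappa_1(L)+Ch .$$
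Fix $\kappa'$ strictly between the right side and $\kappa$. With probability tending to one, the product of the $m+n$ codeword indices is at most $e^{d\kappa'}$. The number of such tuples of indices is at most $e^{d\kappa'}(1+d\kappa')^{m+n}$.

The tuple determines an orthonormal basis $Q$ of the span of the codewords. We can write $f(x)=g(Q^Tx)$, where $g:\mathbb R^{m+n}\to\mathbb R^m$ is $L$-Lipschitz and $g(0)=0$. Such maps $g$ form a compact metric space under locally uniform convergence. Fix a dense sequence in this space, and replace $g$ by the nearest of its first $d$ members. This changes $f(x_j)$ and $f(x_*)$ by $o_p(1)$.

The family now has at most $d\,e^{d\kappa'}(1+d\kappa')^{m+n}$ members, which is less than $e^{d\kappa}$ for large $d$. If any step fails, the procedure returns a fixed member.

**Two maps.** Given $\kappa>\kappa_2(L)$, choose $L'\in(\rho_m,L)$ with $\kappa_2(L')<\kappa$. Build $P$ as above with every $p_k=L'^2$, and omit the $t_j$. The pair $f(x)=\tilde S^{-2}P^Tx$, $f_*(x)=P^Tx$ is consistent, and is $L$-Lipschitz with probability tending to one. The same counting argument, applied to both maps, gives storage $\kappa$. ∎
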